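# A Sharp Unichain Threshold for Random Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for undiscounted reinforcement learning often assume that every policy mixes, and they depend on the worst policy. We ask when this assumption holds in a typical MDP. Give each of $n$ states $m$ actions, each with $b$ random successors. For large $b$ we show that the threshold for being unichain is the solution $m$ of $(1-2^{-b})^m=\frac12$, up to an additive error of $2^{-b/4}$. For all large $b$ outside a lacunary set, this decides every value of $m$. Below the threshold, all $m^n$ policies have bias span $O(\log n)$ and a condition number close to the least possible value $\frac12$. Above it, some policy has two recurrent classes. The main tool is a second moment argument with signed weights.

## 1 Introduction

### 1.1 Preliminaries

**Definition 1.** *The* random MDP *$M=M(n,m,b)$ has state set $S=\{1,\dots,n\}$ and $m$ actions in each state. For every state $s$ and action $a$, we draw $b$* successors *independently and uniformly from $S$. Playing $a$ in $s$ leads to each of them with probability $1/b$.*

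Each draw defines an *arc* from $s$ to the successor. We leave the rewards unspecified, as our results hold for all rewards in $[0,1]$ at once. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Except in Section 5, $m$ and $b$ are fixed.

A policy selects one action per state and induces a Markov chain. Following [2], an MDP is *ergodic* if all these chains are irreducible, *unichain* if each has a single recurrent class, and *multichain* otherwise. (In [1], "unichain" refers to the first property.)

**Definition 2.** *Let a chain $C$ have transition matrix $P$, one recurrent class, and stationary distribution $\mu$. The* bias *$h_r$ of a reward vector $r$ is the solution, unique up to a constant, of $h=r-\mu r+Ph$. With $\operatorname{sp}h:=\max h-\min h$, put*
$$H_C:=\max_{r\in[0,1]^S}\operatorname{sp}h_r,\qquad \kappa_C:=\tfrac12\max_{s\in S}\operatorname{sp}h_{\mathbf 1_s}.$$
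*Both are infinite for chains with several recurrent classes. Their maxima over all policies are $H_M$ and $\kappa_M$.*

For irreducible chains, $h_{\mathbf 1_s}(s)-h_{\mathbf 1_s}(s')$ is $\mu(s)$ times the mean passage time from $s'$ to $s$. So $\kappa_C$ is the condition number of Cho and Meyer [3]. Every chain has $\kappa_C\ge\frac12(1-\frac1n)$. The expected reward of any $t$ steps is within $H_C$ of $t\mu r$, so $H_C/\varepsilon$ bounds the $\varepsilon$-return mixing time of [4].

The logarithmic regret bound of Auer and Ortner [1] depends on $\kappa_M$ and on $T_M$, the largest mean passage time under any policy. Both are maxima over exponentially many chains. How large are they in a typical MDP? The answer is governed by
$$m_b:=\frac{\ln2}{-\ln(1-2^{-b})}=2^b\ln2-\frac{\ln 2}{2}+O(2^{-b}).$$
For large $b$ we prove that w.h.p.

- if $m\le m_b-2^{-b/4}$, then $\kappa_M\le\frac12+\frac1{b-1}+o(1)$ and $H_M=\Theta(\log n)$;
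- if $m\ge m_b+2^{-b/4}$, then $M$ is multichain, so that $\kappa_M=H_M=\infty$.

For almost all $b$, a single additional action thus takes $\kappa_M$ from nearly its minimum to infinity. In contrast, $T_M$ is infinite until $b$ reaches about $n^{1-1/m}(\ln n)^{1/m}$.

### 1.2 Discussion

MDPs of this kind are standard test problems, known as Garnets [5, 6]. Checking the unichain condition on a given instance is NP-hard [7], and we know of no earlier result on when a Garnet satisfies it. Later regret bounds replace $T_M$ by the diameter [8] or by the optimal bias span (see [9] for recent bounds). For fixed $m$ and $b$ the diameter is w.h.p. infinite, since some states have no incoming arc. Below the threshold, our estimate of $H_M$ gives span-based algorithms a valid input of order $\log n$, whatever the rewards.

A single policy, chosen in advance, yields a random $b$-out digraph. Its recurrent class [10], stationary distribution [11] and mixing time [12] are well understood. These results do not extend to all policies by a union bound, since a fixed policy already has two absorbing states with polynomially small probability. Indeed, above $m_b$ the extension is false. Random MDPs have also been used for the average-case analysis of verification algorithms [13]. The closest partition problem we know for random digraphs is majority colouring, where [14] obtains exact colourings with three colours and approximate ones with two.

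Our methods come from random constraint satisfaction. For $k$-NAESAT, the plain second moment method finds the threshold up to an additive constant [15]. Coja-Oghlan and Panagiotou [16] made the error exponentially small by controlling the sizes of solution clusters and conditioning on the degree sequence. For $k$-SAT with large $k$, the exact threshold is known [17]. These theorems do not cover our problem, in which each state carries one constraint and may also be left uncoloured.

We reach an exponentially small error by another route: some configurations receive negative weights, so that the contribution of clusters cancels. Counting clusters by an alternating sum is an idea used for belief propagation by Kroc, Sabharwal and Selman [19]. We have not seen it used in a second moment proof. Our first moment argument counts locally maximal solutions as in [18], with an occupancy estimate like that of [16]. The passage to high probability uses Bourgain's theorem [20].

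Section 2 restates the problem in terms of closed sets. Sections 3 and 4 treat the two sides of the threshold and lead to Theorem 2. Section 5 deals with $T_M$.

## 2 Closed Sets

For $U\subseteq S$, a *$U$-action* is an action with all its successors in $U$. A nonempty set $U$ is *closed* if each of its states has a $U$-action. Recurrent classes are closed, and a policy playing $U$-actions on $U$ has a recurrent class inside $U$. Hence $M$ is multichain if and only if it has two disjoint closed sets.

If $|U|=xn$, a given state has a $U$-action with probability
$$q(x):=1-(1-x^b)^m .$$
Put $\bar q:=q(\frac12)$, $\beta:=2^{-b}$ and $\delta:=2^{-b/3}$, and let $\operatorname{Ent}$ be the binary entropy with natural logarithms. In estimates for large $b$, the constants in $O(\cdot)$ are absolute, and $\tilde O(t)$ denotes a term of modulus at most $b^{O(1)}t$. We always take $n$ large in terms of $b$.

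For $|m-m_b|\le2$ we have $m\beta=\ln2+O(\beta)$. Since $2\bar q=2-(1-\beta)^{m-m_b}$, also
$$\ln(2\bar q)=(m-m_b)\beta+O(\beta^2).\tag{1}$$

**Lemma 1.** *Let $b$ be large and $|m-m_b|\le2$. If $x,y\in[\frac12-\frac1b,\frac12+\frac1b]$ and $z:=1-x-y\ge0$, then*
$$x\ln q(x)+y\ln q(y)\le\ln\bar q-z\big((b-1)\ln2-O(b\beta)\big).$$

*Proof.* Write $\ln q(x)=\psi(v)$ with $v=b\ln(2x)\in[-3,3]$. Then $\psi$ and its first two derivatives are within $O(\beta)$ of those of $\ln(1-2^{-e^v})$. The latter function has derivative $t/(e^t-1)$, where $t=e^v\ln2$, and its second derivative is strictly negative. For $\xi(x):=x\ln q(x)$ we get $\xi'=\psi+b\psi'$ and $\xi''=(b\psi'+b^2\psi'')/x<0$. So $\xi$ lies below its tangent at $\frac12$, whose slope is $(b-1)\ln2+O(b\beta)$. $\square$

## 3 Analysis below the Threshold

Call $(m,b)$ *subcritical* if $b$ is large and $m\le m_b-2^{-b/4}$, or if $b\ge3$ and $m\le2^{b-2}$.

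### 3.1 Excluding Two Almost Closed Sets

**Proposition 1.** *Let $(m,b)$ be subcritical and $0<c\le\frac13$. There is $\eta>0$ such that w.h.p. there are no disjoint sets $U,V$ of size at least $cn$ for which all but $\eta n$ states of $U\cup V$ have an action staying in their own set.*

*Proof.* Adding actions preserves such a pair, so we take the largest $m$ allowed. The expected number of states whose $mb$ successors are not distinct is bounded, so w.h.p. there are at most $\eta n$ of them.

Suppose a pair exists. Let $E$ consist of these states and the exceptional states of the pair, so that $|E|\le2\eta n$. Among all disjoint pairs of sets of size at least $cn$ whose exceptional states lie in $E$, choose one maximizing $2|U|+|V|$. It has two properties.

(a) States in $U\setminus E$ have a $U$-action, states in $V\setminus E$ have a $V$-action, and states outside $U\cup V$ have neither.

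(b) If $|V|\ge cn+1$, then every $s\in V$ with a $U$-action is a successor in the *only* $V$-action of some state in $V\setminus E$.

If (b) failed, we could move $s$ to $U$, because a state outside $E$ with two $V$-actions loses at most one of them.

We take a union bound over $(U,V,E)$. Let $|U|=xn$, $|V|=yn$, $z=1-x-y$ and $q_0=(1-x^b-y^b)^m$. The expected number of triples of these sizes satisfying (a) is at most $e^{n(\Phi+\epsilon)}$, where $\epsilon\to0$ as $\eta\to0$, and
$$\Phi=x\ln\frac{q(x)}x+y\ln\frac{q(y)}y+z\ln\frac{q_0}z .$$
It suffices to obtain a negative exponent, uniformly in $x,y\ge c$.

*One set is small.* As $\Phi$ is symmetric, let $y\le x$. The log-sum inequality, together with $q(x)+q_0\le1$ and $q(y)<my^b$, gives
$$\Phi<y\,(\ln m+\varphi(y)),\qquad\varphi(y):=(b-1)\ln y-\tfrac{1-y}y\ln(1-y).$$
On $(0,\frac12]$ we have $\varphi'(y)=(by+\ln(1-y))/y^2>0$, and $\varphi(\frac12)=-(b-2)\ln2$. By compactness, this settles the case $m=2^{b-2}$. In the other case, $y\le\frac12-\frac1b$ implies
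$$\ln m+\varphi(y)\le1+\ln2+(b-1)\ln(1-\tfrac2b)<-\tfrac14 .$$

*Both sets are large.* Now Lemma 1 and Pinsker's inequality give
$$\Phi\le\ln(2\bar q)+\operatorname{Ent}(z)-z(b\ln2-O(b\beta))+z\ln q_0-\tfrac12(x-y)^2 .$$
Using $\operatorname{Ent}(z)-Kz\le e^{-K}$, we find $\Phi\le O(\beta)-z-\frac12(x-y)^2$. This is negative unless $z\le\delta$ and $|x-y|\le\delta$. In that remaining range $q_0=\frac14+\tilde O(\delta)$, and the same inequality gives
$$\Phi\le\ln(2\bar q)+\beta/4+\tilde O(\beta\delta).\tag{2}$$

Here we use (b). Condition on (a), and reveal for each arc only whether it ends in $U$, in $V$, or elsewhere. The states of $V\setminus E$ are independent. Each has a $U$-action with probability $\frac12+\tilde O(\delta)$, and exactly one $V$-action with probability
$$my^b(1-y^b)^{m-1}/q(y)=\ln2+\tilde O(\delta).$$
By Hoeffding's inequality, except with probability $2e^{-\delta^2n/2}$, there are at least $(\frac14-\tilde O(\delta))n$ states of the first kind and $N\le(\ln2+\tilde O(\delta))|V|$ of the second.

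The $bN$ successors in the unique $V$-actions are independent and uniform in $V$. They miss a given state with probability $(1-1/|V|)^{bN}\ge\beta(1-\tilde O(\delta))$. By negative association [22], they hit all states of the first kind with probability at most $\exp(-n(\beta/4-\tilde O(\beta\delta)))$. This bound dominates the Hoeffding term, and it cancels the term $\beta/4$ in (2). The resulting exponent $\ln(2\bar q)+\tilde O(\beta\delta)$ is negative by (1). $\square$

### 3.2 Leaving Small Sets

In the rest of Section 3, $b\ge3$ and constants may depend on $m$ and $b$. Counting the arcs of all actions, let $e(X)$ be the number with both ends in $X$, and $d(X)$ the number ending in $X$.

**Lemma 2.** *There is a constant $C$ such that w.h.p. every nonempty $X\subseteq S$ satisfies*
$$(e(X)-|X|)\ln\frac n{|X|}+d(X)\le C|X|+\tfrac12\ln n.\tag{3}$$
*In that case, with $\ell:=\lfloor\ln n/(12C)\rfloor$, the transition matrix of every policy satisfies*
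$$P^k(x,y)\le2b^{-\min(k,\ell)}\qquad(k\ge1).\tag{4}$$

*Proof.* For $|X|=w$, independence of the arcs gives
$$\mathbb E\big[(n/w)^{e(X)}\exp d(X)\big]\le4^{mbw}(1+3w/n)^{mbn}\le\exp(5mbw).$$
There are at most $(en/w)^w$ such sets. With $C=5mb+2$, Markov's inequality bounds the probability of a violation of size $w$ by $n^{-1/2}e^{-w}$. This proves (3).

By (3), $e(X)\le|X|$ whenever $|X|\le3\ell+3$. So the union of three walks of length $k\le\ell$ from $x$ to $y$ has at most one cycle, ignoring directions. If it has a directed cycle, a walk from $x$ to $y$ in it is determined by its length. Otherwise every walk is a simple path, and there are at most two. Thus the three walks cannot be distinct. This proves (4) for $k\le\ell$, and $P^k=P^{k-\ell}P^\ell$ gives the rest. $\square$

**Lemma 3.** *There are $c,C'>0$ such that, when (3) holds, every policy leaves every set $W$ of at most $cn$ states within expected time $C'\ln n$.*

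*Proof.* Put $C_1=C+b+1$, $L_0=25C_1^2$ and $c=e^{-L_0}$. A closed set $X\subseteq W$ would have $e(X)\ge3|X|$. This contradicts (3), because $|X|\ln(n/|X|)\ge\max(\ln n,L_0|X|)$. So the expected exit time $\tau$ from any $x_0\in W$ is finite.

Let $G(x)$ be the expected number of visits to $x$ before the exit, and discard states with $G(x)=0$. Then $\tau=\sum_xG(x)$. Applying (4) directly at times below $\ell$, and to the preceding $\ell$ steps at later times, gives
$$G_{\max}\le2+2b^{-\ell}\tau.\tag{5}$$

Give each arc $(x,y)$ of the policy with $x\in W$ the flow $F=G(x)/b$. The arcs leaving $W$ carry total flow one. The other arcs are *inner*, and those entering $y$ carry $G(y)-\mathbf 1_{y=x_0}$ in total. Call an inner arc *light* if $F\le G(y)/2$. Let $F_0$ be the total flow on light arcs, and put $D=\sum_yG(y)\,d(\{y\})$.

We first bound $F_0$ and $D$. For $0\le t<G_{\max}$, let $N(t)=|\{G>t\}|$ and $L(t)=\ln(n/N(t))\in[L_0,\ln n]$. Put $\Lambda(u)=\int_0^uL$. Integrating (3) over the sets $\{G>t\}$ yields
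$$\sum_{\text{inner}}\Lambda(\min(G(x),G(y)))-\sum_x\Lambda(G(x))+D\le C\tau+\tfrac12G_{\max}\ln n .$$
The minimum is at least $F$, and at least $2F$ on light arcs. So the first sum is at least $\sum_xb\Lambda(G(x)/b)-\ln n+L_0F_0$. Moreover,
$$\sum_x\big(\Lambda(G(x))-b\Lambda(G(x)/b)\big)=\int_0^{G_{\max}}N(t)\ln\frac{N(t/b)}{N(t)}\,dt\le\int_0^{G_{\max}} N(t/b)\,dt\le b\tau .$$
Together with (5), this gives $L_0F_0+D\le C_1(\tau+\ln n)$. Hence $\sqrt{F_0D}\le(\tau+\ln n)/10$.

Next, conservation of flow gives
$$\sum_{\text{inner}}F\ln\frac{G(y)}F=\tau\ln b-\ln G(x_0)+\sum_{\text{leaving}}F\ln F\ge\tau\ln b-G_{\max}-\ln(bn).$$
On the left, arcs that are not light contribute at most $\tau\ln2$. Light arcs contribute at most $\sum\sqrt{FG(y)}\le\sqrt{F_0D}$. As $G_{\max}\le2+\tau/10$, we obtain
$$\tau\ln(b/2)\le\tau/5+O(\log n).$$
The claim follows since $\ln(3/2)>\frac15$. $\square$

### 3.3 Bounding the Mixing Parameters

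**Proposition 2.** *If $(m,b)$ is subcritical, then w.h.p. $M$ is unichain, $H_M=\Theta(\log n)$, and $\kappa_M\le\frac12+\frac1{b-1}+o(1)$.*

*Proof.* Take $c$ from Lemma 3 and $\eta$ from Proposition 1. Assume (3) and the conclusion of that proposition. Fix any policy and any $h$ with $|Ph-h|\le1$. Put $t_0=C'\ln n$ and $t_{j+1}=b(t_j+1)$, and let
$$U_j=\{h\ge\max h-t_j\},\qquad V_j=\{h\le\min h+t_j\}.$$

The function $f=\max h-h\ge0$ satisfies $Pf\le f+1$. Hence all successors of $U_j$ under the policy lie in $U_{j+1}$. Also $|U_0|>cn$. Otherwise we could start at a zero of $f$, and optional stopping with Lemma 3 would give $t_0<\mathbb Ef(\text{exit state})\le t_0$. The same statements hold for the $V_j$.

Let $J=\lceil1/\eta\rceil$. If $\operatorname{sp}h>2t_J$, then $U_J$ and $V_J$ are disjoint. So for some $j<J$,
$$|U_{j+1}\setminus U_j|+|V_{j+1}\setminus V_j|\le\eta n .$$
The pair $U_{j+1},V_{j+1}$ contradicts Proposition 1. Therefore $\operatorname{sp}h\le2t_J=O(\log n)$.

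Applied to multiples of a solution of $Ph=h$, this shows that all such solutions are constant. So there is one recurrent class. Applied to biases, it gives $H_M=O(\log n)$.

For the lower bound, let $r$ indicate the states reachable from a fixed state in fewer than $k=\lfloor\ell/2\rfloor$ steps. By (4), $\mu r\le2b^{k-\ell}=o(1)$. The first $k$ steps earn reward $k$, so $H_M\ge(1-o(1))k$.

Finally, $h_{\mathbf 1_s}=\sum_{k<\ell}P^k\mathbf 1_s+h_{P^\ell\mathbf 1_s}$. By (4), its span is at most $1+\frac2{b-1}+2b^{-\ell}H_M$. $\square$

## 4 Analysis above the Threshold

Let $b$ be large. By monotonicity it suffices to treat $m=\lceil m_b+2^{-b/4}\rceil$.

We need a continuous parameter. Let each state independently lose its last action with probability $\theta$, and let $m_s\in\{m-1,m\}$ be its remaining number of actions. Let $f_k$ be the indicator that there are disjoint closed sets $U,V$ of size at least $n/3$ with $\{1,\dots,k\}\subseteq U$. Then $P_k(\theta):=\mathbb Ef_k$ is nonincreasing in both $k$ and $\theta$.

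**Proposition 3.** *There is $c_0=c_0(b)>0$ such that, for every fixed $k$, we have $P_k(\delta)\ge c_0$ for all large $n$.*

The next two subsections prove this proposition. In them, $\theta=\delta$.

### 4.1 A Signed Count

A colouring $\sigma:S\to\{+,-,*\}$ is *admissible* if the densities $x_+,x_-$ of the first two colours are within $\delta$ of $\frac12$. Put $q_s(x)=1-(1-x^b)^{m_s}$. For $i=\pm$, define
$$w_s(i,\sigma)=\frac{\mathbf 1\{s\text{ has a }\sigma^{-1}(i)\text{-action}\}}{2q_s(x_i)},\qquad w_s(*,\sigma)=1-w_s(+,\sigma)-w_s(-,\sigma).$$
The three weights have means $\frac12,\frac12,0$, and the last may be negative. Let
$$\chi(\sigma)=\sum_{i=\pm}x_i\ln\frac{q(x_i)}{\bar q},\qquad Z=\sum_\sigma e^{n\chi(\sigma)}\prod_sw_s(\sigma(s),\sigma),$$
where the sum is over admissible colourings that equal $+$ on $\{1,\dots,k\}$. By Lemma 1, $\chi\le0$.

The motivation is as follows. A state on which no other state relies can often be recoloured, which produces large families of similar solutions. Since the three weights of such a state sum to one, each family is counted about once.

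If $Z\ne0$, some term is nonzero, and its classes $+$ and $-$ are closed. The Cauchy–Schwarz inequality therefore gives
$$P_k(\delta)\ge(\mathbb EZ)^2/\mathbb EZ^2.\tag{6}$$
Different states are independent, so colourings that use $*$ contribute nothing to $\mathbb EZ$. For the others, $n\chi=O(b^2)$ when $|x_+-\frac12|\le n^{-1/2}$. The central limit theorem gives
$$\mathbb EZ\ge c_12^{-k}\tag{7}$$
for large $n$, with $c_1>0$ depending only on $b$.

### 4.2 Bounding the Second Moment

The *profile* of two colourings $\sigma,\sigma'$ is the $3\times3$ matrix $\nu$ of their joint colour densities. Its marginals are $x_i$ and $x_j'$. Write $\chi(\nu)=\chi(\sigma)+\chi(\sigma')$ and $W_{ij}=\mathbb E[w_s(i,\sigma)w_s(j,\sigma')]$. Then $\mathbb EZ^2=\sum_\nu R(\nu)Q(\nu)$, where
$$Q(\nu)=\frac{n!}{\prod(n\nu_{ij})!}\,e^{n\chi(\nu)}\prod W_{ij}^{\,n\nu_{ij}},\qquad R(\nu)=\prod_{r=0}^{k-1}\frac{n\nu_{++}-r}{n-r}\in[0,\nu_{++}^k].$$

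Call the four cells with $i,j=\pm$ the *block*, and the other five the *star cells*. On the block, inclusion–exclusion gives $W_{ij}=\frac14+\Gamma(x_i,x'_j,\nu_{ij})$, where
$$\Gamma(x,x',t)=\mathbb E\,\frac{(1-x^b-x'^b+t^b)^{m_s}-(1-x^b)^{m_s}(1-x'^b)^{m_s}}{4q_s(x)q_s(x')}.\tag{8}$$
The star entries are determined by the row and column sums of $W$, which are $\frac12,\frac12,0$. On the block, (8) gives
$$W_{ij}=\tfrac14\,2^{(2\nu_{ij})^b}+O(b\delta),\tag{9}$$
and it follows that all entries have modulus at most one.

Let $\alpha=\nu_{+-}+\nu_{-+}$ and $\alpha'=\nu_{++}+\nu_{--}$. The star cells have total mass $z\le4\delta$, and the two summands of $\alpha$, as well as those of $\alpha'$, differ by $O(\delta)$. Put $\Psi=\sum\nu_{ij}\ln(|W_{ij}|/\nu_{ij})$, so that $|Q|\le e^{n\Psi}$. We distinguish three ranges of $\min(\alpha,\alpha')$. Exchanging $+$ and $-$ in $\sigma'$ preserves $Q$ and exchanges $\alpha$ with $\alpha'$.

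#### 4.2.1 Distant Pairs

Let $\alpha,\alpha'\ge0.1$, so that the block entries of $\nu$ lie in $[0.04,0.46]$. Let $\rho$ be the Euclidean distance from $\nu$ to the uniform profile on the block.

The function $\Gamma$ vanishes at $t=xx'$, and $\partial_t\Gamma$ contains the factor $m_sbt^{b-1}$. Hence $\Gamma=(t-xx')\gamma(x,x',t)$, where $\gamma$ and its gradient are bounded by some $\epsilon_b=\tilde O(0.92^b)$. On the block we obtain
$$W_{ij}-\tfrac14=\gamma(\tfrac12,\tfrac12,\tfrac14)(\nu_{ij}-x_ix_j')+O(\epsilon_b\rho^2)=O(\epsilon_b\rho).$$
The $2\times2$ matrix $(\nu_{ij}-x_ix'_j)$ has row and column sums $O(z)$. So all star entries of $W$ are $O(\epsilon_b(z+\rho^2))$.

The inequality $\ln u\le2(\sqrt u-1)$ gives
$$\Psi\le\sum|W_{ij}|-1-\sum\Big(\sqrt{\nu_{ij}}-\sqrt{|W_{ij}|}\Big)^2 .$$
As $\sum W_{ij}=1$, the first two terms together are $O(\epsilon_b(z+\rho^2))$. A square is at least $\frac14(\nu_{ij}-\frac14)^2-(W_{ij}-\frac14)^2$ on the block, and at least $\nu_{ij}/2-|W_{ij}|$ on a star cell. Thus $\Psi\le-(\rho^2+z)/5$.

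Since four entries of $\nu$ are bounded below, Stirling's formula gives $|Q|=O(n^{-3/2})e^{n\Psi}$. A profile is determined by three block counts and five star counts. These give three Gaussian sums and five geometric sums, so $\sum|Q|=O(1)$. Profiles with $\rho>n^{-1/4}$ contribute $o(1)$, and the others have $R\le(1+o(1))4^{-k}$. The contribution of distant pairs is therefore $O(4^{-k})+o(1)$.

#### 4.2.2 Intermediate Pairs

By symmetry, let $b\delta\le\alpha<0.1$. The entropy of $\nu$ is at most $\ln2+\operatorname{Ent}(\alpha)+O(b\delta)$. With (9), this gives
$$\Psi\le\operatorname{Ent}(\alpha)-\big(1-(1-\alpha)^b\big)\ln2+O(b\delta).$$
For $\alpha\le1/b$ we have $\operatorname{Ent}(\alpha)\le\frac13b\alpha\ln2$ and $1-(1-\alpha)^b\ge0.6\,b\alpha$. So $\Psi\le-0.18\,b^2\delta+O(b\delta)<0$. For $\alpha\ge1/b$ we have $\Psi\le0.33-0.43+O(b\delta)<0$. There are polynomially many profiles, so this range contributes $o(1)$.

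#### 4.2.3 Close Pairs

Let $\alpha<b\delta$. Only here do we use the signs. Fix $N=n\nu_{++}$ and put $a=N/n$. Let $l=(l_c)$ be the vector of counts in the seven cells other than $++$ and $--$. Write $|l|=\sum l_c$, so that $n\nu_{--}=n-N-|l|$. Both $a-\frac12$ and $|l|/n$ are $O(b\delta)$.

Formula (8) extends $W$ analytically to complex $l$ with $\|l\|_1\le b^2\delta n$. Throughout this domain, in the order $+,-,*$,
$$W=W^\circ+\tilde O(\delta),\qquad W^\circ=\frac14\begin{pmatrix}2&1&-1\\1&2&-1\\-1&-1&2\end{pmatrix}.$$
For the seven cells put $\lambda_c=n\beta W^\circ_c$. The decisive facts are
$$\sum_c\lambda_c=0,\qquad\sum_c|\lambda_c|=2\beta n,\qquad|\lambda_c|\le\beta n/2.\tag{10}$$
Below we use multi-index notation.

**Lemma 4.** *We have $Q(\nu)=Q_N\,g_N(l)\,\lambda^l/l!$, where*
$$0<Q_N\le(2\bar q)^{-n}\exp\big(-2n(a-\tfrac12)^2+O(\beta\delta)n\big),$$
*and $g_N$ is analytic on the above domain, with $|g_N(l)|\le\exp(\tilde O(\delta)\|l\|_1)$.*

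*Proof.* Let $Q_N$ be the value of $Q$ at $l=0$. There $W_{++}=\mathbb E[1/(4q_s(a))]=(1+O(\beta\delta))/(4q(a))$, and similarly for $W_{--}$. The bound on $Q_N$ follows from $\binom nN\le2^ne^{-2n(a-1/2)^2}$ and from Lemma 1, which gives $q(a)^aq(1-a)^{1-a}\le\bar q$.

Put $B=\chi(\nu)+a\ln W_{++}+(1-a)\ln W_{--}$, regarded as a function of $a$ and $l/n$. Then
$$\frac{Q(\nu)}{Q_N}=\frac1{l!}\cdot\frac{(n-N)!}{(n-N-|l|)!}\cdot\prod_c\Big(\frac{W_c}{W_{--}}\Big)^{l_c}\cdot e^{n(B(a,l/n)-B(a,0))}.$$
We claim that the last three factors equal $(n/2)^{|l|}$, $\prod_c(2W_c^\circ)^{l_c}$ and $\beta^{|l|}$, each up to an analytic factor $\exp(\tilde O(\delta)\|l\|_1)$. Their product is then $\lambda^lg_N(l)$, as required.

For the first, extend the factorial by the gamma function, whose logarithmic derivative is $\ln u+O(1/|u|)$ in this range. For the second, take the principal logarithm of $W_c/(2W_c^\circ W_{--})=1+\tilde O(\delta)$.

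For the third, we differentiate $B$ in $l/n$ at $a=\frac12$, $l=0$. Given $m_s$, the entry $W_{ii}$ has denominator $4q_s(x_i)q_s(x_i')$ and numerator
$$1-(1-x_i^b)^{m_s}-(1-x_i'^b)^{m_s}+(1-x_i^b-x_i'^b+\nu_{ii}^b)^{m_s}.$$
At this point the numerator equals $q_s(\frac12)$. Its derivatives in $x_i$ and $x'_i$ vanish, and its derivative in $\nu_{ii}$ is $q_s'(\frac12)$. Also $q_s'/q_s=2b\ln2+O(b\beta)$ at $\frac12$. So, with errors $O(b\beta)$ in the coefficients,
$$d\ln W_{ii}=2b\ln2\,(d\nu_{ii}-dx_i-dx_i'),\qquad d\chi=b\ln2\sum_{i=\pm}(dx_i+dx_i').$$
Hence $dB=b\ln2\,(d\nu_{++}+d\nu_{--})$, and each partial derivative in $l_c/n$ is $\ln\beta+O(b\beta)$. The second derivatives of $B$ are $O(b^2)$ by (8). So these partial derivatives are $\ln\beta+\tilde O(\delta)$ on the whole domain, which proves the claim. $\square$

Put $g=Rg_N$. The factor $R$ does not depend on $l$. In the mirror case $\alpha'<b\delta$, after exchanging colours, it is a polynomial in one $l_c$ of modulus at most one on the domain. In both cases $g$ is analytic and obeys the bound of Lemma 4.

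If $|a-\frac12|>\delta/2$, the sum of absolute values over $l$ is at most $Q_Ne^{3\beta n}$. This is exponentially small, since $\delta^2$ is much larger than $\beta$.

If $|a-\frac12|\le\delta/2$, every nonnegative integer vector $l$ with $|l|\le K:=\lfloor20\beta n\rfloor$ occurs in the sum. The other terms contribute at most $Q_N\sum_{r>K}(3\beta n)^r/r!\le Q_N$ in absolute value. For the main part we insert Newton's formula $g(l)=\sum_{i\le l}\binom li\Delta^ig(0)$, where $\Delta$ denotes forward differences. By the multinomial theorem and (10),
$$\sum_{|l|\le K}\frac{\lambda^l}{l!}g(l)=\sum_{|i|\le K}\frac{\lambda^i}{i!}\Delta^ig(0)\sum_{r=0}^{K-|i|}\frac{(\sum_c\lambda_c)^r}{r!}=\sum_{|i|\le K}\frac{\lambda^i}{i!}\Delta^ig(0).$$

The difference $\Delta^ig(0)$ is an average of $\partial^ig$ over the box $[0,i]$. Polydiscs of radius $\beta n$ around this box lie in $\{\|l\|_1\le27\beta n\}$. Cauchy's estimate gives
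$$|\Delta^ig(0)|\le i!\,(\beta n)^{-|i|}e^{\tilde O(\beta\delta)n}.$$
By (10), the last sum has modulus at most $2^7e^{\tilde O(\beta\delta)n}$. Summing over $N$ and using (1), close pairs contribute at most
$$O(n)\exp\big(-n\beta(2^{-b/4}-\tilde O(\delta))\big)+o(1)=o(1).$$

Altogether $\mathbb EZ^2=O(4^{-k})+o(1)$. With (6) and (7), this proves Proposition 3. $\square$

### 4.3 From Positive to High Probability

For a function on a product space, let $I_s$ be the probability that resampling coordinate $s$ changes its value.

**Theorem 1 (Bourgain [20]; see [21, Section 10.5] for general product spaces).** *For all $I,v>0$ there are $K\in\mathbb N$ and $\epsilon>0$ with the following property. Let $f$ be a $\{0,1\}$-valued function of finitely many i.i.d. variables with finite range. If $v\le\mathbb Ef\le1-v$ and $\sum_sI_s\le I$, then there are a set $T$ of at most $K$ coordinates and values $\omega_T$ for them with $|\mathbb E[f\mid\omega_T]-\mathbb Ef|\ge\epsilon$.*

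**Proposition 4.** *$P_0(0)\to1$ as $n\to\infty$.*

*Proof.* Otherwise there is $0<v\le c_0$ such that $P_0(0)\le1-v$ for infinitely many $n$. For every fixed $k$ and all large such $n$, we have $v\le P_k(\theta)\le1-v$ on $[0,\delta]$. We regard $m_s$ and the successors of $s$ together as coordinate $s$. *Exempting* a state means dropping the requirement that it have an action staying in its own set.

Let $p_s$ be the probability that $f_k=1$ when $s$ is exempt, but $f_k=0$ when $s$ has only its first $m-1$ actions. Then $I_s\le2p_s$. This event is independent of the last action of $s$, which repairs $s$ with probability at least $3^{-b}$. Russo's formula gives
$$\sum_sI_s\le2\cdot3^b\,|P_k'(\theta)|.$$

Take $K$ and $\epsilon$ from Theorem 1 with $I=6\cdot3^b/\delta$. Put $K'=K(1+mb)$, and let $J$ be a large constant. Choose $\theta\in(0,\delta)$ and $k\in\{JK',(J+1)K',\dots,(2J-1)K'\}$ uniformly. The means of $|P_k'(\theta)|$ and $P_k(\theta)-P_{k+K'}(\theta)$ are at most $1/\delta$ and $1/J$. By Markov's inequality, some choice satisfies
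$$\sum_sI_s\le I,\qquad P_k(\theta)-P_{k+K'}(\theta)\le3/J .$$
The influences are equal among the first $k$ states, and equal among the others. So each is at most $I/J$. Now consider any $T$ with $|T|\le K$ and any $\omega_T$.

Suppose $f_k=0$ but exempting $T$ makes it one. Then resampling $T$ makes it one with probability at least $3^{-bK}$. Resampling $T$ changes $f_k$ with probability at most $\sum_{s\in T}I_s$. Since fixing $\omega_T$ helps no more than exempting $T$,
$$\mathbb E[f_k\mid\omega_T]\le P_k(\theta)+3^{bK}KI/J .$$

Conversely, $T$ and its successors under $\omega_T$ comprise at most $K'$ states. A pair $(U,V)$ with all these states in $U$ stays closed when the coordinates in $T$ are overwritten by $\omega_T$. By symmetry,
$$\mathbb E[f_k\mid\omega_T]\ge P_{k+K'}(\theta)\ge P_k(\theta)-3/J .$$
For large $J$, the two bounds contradict Theorem 1. $\square$

### 4.4 Combining the Two Sides

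Propositions 2 and 4 give our main result.

**Theorem 2.** *There is $b_0$ such that, for fixed $b\ge b_0$ and fixed $m$, the following hold w.h.p. for $M=M(n,m,b)$.*

*(i) If $m\le m_b-2^{-b/4}$, then $M$ is unichain, $H_M=\Theta(\log n)$, and $\kappa_M\le\frac12+\frac1{b-1}+o(1)$.*

*(ii) If $m\ge m_b+2^{-b/4}$, then $M$ has two disjoint closed sets of size at least $n/3$, and so is multichain.*

*The conclusion of (i) also holds for every $b\ge3$ and $m\le2^{b-2}$.*

As $m$ is an integer, the window between (i) and (ii) is usually empty.

**Corollary 1.** *For all but $O(\log B)$ values $b\le B$, and for every fixed $m$,*
$$\lim_{n\to\infty}\mathbb P\{M\text{ is unichain}\}=\begin{cases}1&\text{if }(1-2^{-b})^m>\frac12,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Suppose that $m_b$ and $m_{b+j}$, with $j\ge1$, are both within $2^{-b/4}$ of integers. Since
$$2m_{b+j}-2^{j+1}m_b=(2^j-1)\ln2+O(2^{j-b}),$$
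the number $(2^j-1)\ln2$ is within $O(2^{j-b/4})$ of an integer. The irrationality measure of $\ln2$ is less than $4$ [23], so this distance is $\Omega(2^{-3j})$. Hence $j\ge b/16-O(1)$, and the undecided values of $b$ grow at least geometrically. $\square$

**Remark 1.** *Garnets usually have distinct successors and random transition probabilities. The event that every action has distinct successors has probability bounded away from zero, and being unichain depends only on the supports. So the threshold also holds for that model. The bounds on $H_M$ and $\kappa_M$ are proved here for equal probabilities.*

## 5 Remarks on Ergodic MDPs

The parameter $T_M$ is finite exactly when $M$ is ergodic, that is, when $S$ is the only closed set. This requires far more successors.

**Proposition 5.** *Let $m$ and $b$ depend on $n$, and put $p=(1-(1-\frac1n)^b)^m$. If $np-\ln n\to\infty$, then $T_M<\infty$ w.h.p. If $np-\ln n\to-\infty$, then $T_M=\infty$ w.h.p.*

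*Proof.* For $x\ne y$, write $x\Rightarrow y$ if every action of $x$ has $y$ as a successor. These events have probability $p$, are independent for different $x$, and are negatively associated [22].

No such relation leaves a closed set. So a proper closed set exists with probability at most $\sum_{0<w<n}\binom nw(1-p)^{w(n-w)}$. Let $np=\ln n+\omega$ with $\omega\to\infty$. The terms for $w$ and $n-w$ are equal, and for $w\le n/2$ they are at most
$$\big(e^{1-\omega/2}n^{w/n}/w\big)^w\le(2e^{1-\omega/2})^w .$$
So the sum tends to zero.

Conversely, if there is no $x$ with $x\Rightarrow y$, then $S\setminus\{y\}$ is closed. These events are pairwise nonpositively correlated. Their expected number $n(1-p)^{n-1}$ tends to infinity when $np-\ln n\to-\infty$, so Chebyshev's inequality applies. $\square$

For fixed $m$, ergodicity thus starts at $b\approx n^{1-1/m}(\ln n)^{1/m}$, whereas $\kappa_M$ is bounded as soon as $b\ge\max(3,\log_2m+2)$. Of the two mixing parameters in the regret bound of [1], the passage time is by far the more restrictive on random MDPs.

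## 6 Conclusion and Outlook

We have not computed $b_0$, and Corollary 1 allows a sparse set of exceptions. We conjecture that its criterion holds for every $b\ge2$. For $b=2,3,4,5$, the largest numbers of actions giving a unichain MDP would then be $2,5,10,21$.

Our mixing bound concerns time averages. It remains open whether all policies also mix in total variation within $O(\log n)$ steps, and whether this persists when the policy changes over time. Finally, the proof of Theorem 2(ii) gives no efficient way to find a policy with two recurrent classes. It would be interesting to know whether one exists just above $m_b$.
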